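# Michelot's Method Beyond the Simplex: Logarithmically Many Iterations on Every Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelot's method for projection onto a simplex is a special case of the standard algorithm for optimal stopping and discrete obstacle problems. That algorithm is known as policy iteration, the primal-dual active set method, or Chandrasekaran's method. It can take $n$ iterations on $n$ variables, and its average-case analysis on the simplex relies on the symmetry of that problem. We show that no such structure is needed. On every Markov chain, with i.i.d. log-concave rewards of nonnegative median and any nonnegative running costs, the unmodified algorithm finds the exact solution in $O(\log n)$ iterations with high probability. The constant does not depend on the chain, the discount factor or any condition number. For arbitrary instances with perturbed rewards, we determine the smoothed iteration count up to a constant factor under Gaussian, exponential, Laplace and logistic noise. Uniform noise behaves differently and can leave $\Omega(\sqrt n)$ iterations. The analysis extends to arbitrary starting policies, Condat-type sweeps and box constraints.

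## 1 Introduction

Let $P\in\mathbb R^{n\times n}$ be nonnegative with row sums at most $1$. For $d,q\in\mathbb R^n$, the *obstacle problem* asks for a vector $y$ such that
$$y=\max\{d,\;Py+q\}, \tag{1}$$
where the maximum is entrywise. In terms of the residual $v:=y-Py-q$, this is the complementarity problem
$$y\ge d,\qquad v\ge0,\qquad v^{\top}(y-d)=0 .$$

Take $P=\frac1n\mathbf 1\mathbf 1^{\top}$ and $q=-\frac bn\mathbf 1$ with $b>0$. All entries of $Py+q$ then equal one number $\tau$, and the entries $v_i=\max\{d_i-\tau,0\}$ sum to $b$. So $v$ is the Euclidean projection of $d$ onto the simplex $\Delta_b:=\{v\ge0 : \sum_i v_i=b\}$.

### 1.1 Applications

Problem (1) is the Bellman equation of optimal stopping. Here $d_i$ is the reward for stopping at state $i$, $-q_i$ is the cost of continuing, and $P$ is the transition matrix with any discounting included. Pricing American options is a standard instance (Reisinger and Witte 2012). After row scaling, (1) also covers the linear complementarity problems with a row diagonally dominant M-matrix, such as monotone discretizations of elliptic obstacle problems.

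The problem includes non-Euclidean simplex projections as well. Let $P$ be symmetric, stochastic and irreducible, and let $\sum_iq_i=-b$. Then $v$ minimizes $\frac12(v+q)^{\top}(I-P)^{+}(v+q)-d^{\top}v$ over $\Delta_b$. This is projection in the resistance metric of a weighted graph, and the complete graph gives the Euclidean case.

### 1.2 Contributions

One algorithm for (1) has been found many times: guess where $y_i=d_i$, solve a linear system, and discard every index whose residual is not positive. On the simplex it is the method of Michelot (1986). In general it is the policy iteration of Howard (1960), the method of Chandrasekaran (1970), the primal-dual active set method of Hintermüller et al. (2002), and the forward algorithm of Irle (2006).

Dai and Chen (2022) give an $O(n)$ average runtime for Michelot's method on uniform inputs, and observe that an iteration discards about half of the remaining entries. Their argument depends on all entries being compared with a single pivot. Theorem 1 shows that the wrong indices disappear geometrically for **every** matrix $P$, and that $O(\log n)$ iterations suffice for every log-concave input distribution. Theorems 2–4 give upper and lower bounds in the smoothed model of Spielman and Teng (2004). To our knowledge, no sublinear average-case or smoothed iteration bound valid for all $P$ was known for this algorithm.

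The worst case is $\Theta(n)$ iterations (Bokanowski et al. 2009, Reisinger and Witte 2012), even on the simplex (Cominetti et al. 2014). Liu et al. (2026) give a recent worst-case study of related threshold methods. Bounds for policy iteration on general Markov decision processes grow as the discount factor tends to $1$ (Hansen et al. 2013, Scherrer 2016). In that generality the method is superpolynomial on deterministic instances (Zhong and Ye 2026) and in a smoothed model (Christ and Yannakakis 2023). Loff and Skomra (2024) prove a polynomial smoothed bound for a modified method on deterministic games. Chen et al. (2021) and Vladu (2025) design different, approximate algorithms for symmetric cases of (1) with worst-case guarantees; the latter uses $\tilde O(n^{1/3})$ linear solves. Our subject is the exact termination of the classical algorithm.

Section 2 recalls the algorithm, Section 3 states the main results, and Section 4 extends them. Section 5 concludes. All proofs are in Appendix A.

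## 2 Background and Algorithm

The facts in this section are standard, and we prove them for completeness. Throughout, $n\ge2$, and we assume that some vector $y^\circ$ satisfies
$$y^\circ>Py^\circ+q\quad\text{entrywise}. \tag{2}$$
This holds whenever $P$ has spectral radius less than $1$. On the simplex it holds with $y^\circ=0$.

### 2.1 Properties of the Obstacle Problem

Call $w$ a *supersolution* if $w\ge\max\{d,Pw+q\}$. For a solution $y^*$ of (1) with residual $v^*$, define the *active set*, the *inactive set* and the *slack* by
$$\mathcal I^*:=\{i:v_i^*>0\},\qquad \mathcal N:=\{1,\dots,n\}\setminus\mathcal I^*,\qquad \rho:=y^*-d .$$

**Proposition 1.** *Problem (1) has a unique solution $y^*$, which is the least supersolution. The map $d\mapsto y^*$ is $1$-Lipschitz in $\|\cdot\|_\infty$. The principal submatrix $Q$ of $P$ indexed by $\mathcal N$ has spectral radius less than $1$.*

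### 2.2 Michelot's Method

For $\mathcal I\supseteq\mathcal I^*$, let $y^{\mathcal I}$ be the unique solution of
$$y_i=d_i\quad(i\in\mathcal I),\qquad y_i=(Py+q)_i\quad(i\notin\mathcal I),$$
and let $v^{\mathcal I}$ be its residual.

**Algorithm 1: Michelot's method for Problem (1)**

1. Set $\mathcal I_0:=\{1,\dots,n\}$ and $t:=0$.
2. Compute $y^t:=y^{\mathcal I_t}$ and $v^t:=v^{\mathcal I_t}$.
3. Set $\mathcal I_{t+1}:=\{i\in\mathcal I_t : v^t_i>0\}$.
4. If $\mathcal I_{t+1}=\mathcal I_t$, return $y^t$. Otherwise increase $t$ and go to line 2.

On the simplex, $v_i^t=d_i-(\sum_{j\in\mathcal I_t}d_j-b)/|\mathcal I_t|$ for $i\in\mathcal I_t$, which is the usual pivot rule.

Call $\mathcal I$ *valid* if $\mathcal I\supseteq\mathcal I^*$ and $y^{\mathcal I}\ge d$. The set $\mathcal I_0$ is valid.

**Proposition 2.** *Let $\mathcal I$ be valid. Then $y^{\mathcal I}\le y^*$. Deleting from $\mathcal I$ any indices with $v_i^{\mathcal I}\le0$ gives a valid set $\mathcal I'$ with $y^{\mathcal I'}\ge y^{\mathcal I}$. If $\mathcal I$ has no such index, then $\mathcal I=\mathcal I^*$.*

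Let $T$ be the first $t$ with $\mathcal I_t=\mathcal I^*$. Then $T\le n$, and the algorithm solves $T+1$ linear systems.

## 3 Iteration Bounds

In this section $P$ and $q$ are fixed and only $d$ is random. The letter $C$ denotes an absolute constant. For a failure probability $\gamma\in(0,1)$, write $\Lambda:=\ln(2n/\gamma)$.

### 3.1 Average Case

**Theorem 1.** *Let $q\le0$ and let $d_1,\dots,d_n$ be i.i.d. Suppose that $P$ is stochastic or that the median of $d_1$ is nonnegative.*

*(a) If $d_1\sim U[l,u]$, then $E|\mathcal I_t\setminus\mathcal I^*|\le Cn\,e^{-t/C}$ for all $t$.*

*(b) If $d_1$ has any log-concave density, then $T\le C\Lambda$ with probability at least $1-\gamma$.*

By part (a), the expected total number of tests spent on inactive indices is $O(n)$, whatever the chain. Part (b) includes the uniform, normal and exponential distributions.

Some condition on the distribution is necessary. On the simplex with $b=1$, take $d_i=-L^{U_i}$ with $U_i\sim U[0,1]$. As $L\to\infty$, consecutive sorted entries differ by a factor above $2n$ with probability tending to $1$. Each iteration then removes only the smallest entry, and $T=n-1$.

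The proof has three steps.

1. Conditional on the active set and its rewards, the remaining slacks are independent (Lemma 1).
2. The progress of the algorithm can be compared with a random walk that is charged once for each *distinct* state, however often it returns (Lemma 2). The usual comparison with value iteration charges every step, which makes it depend on the discount factor.
3. We group slacks into levels and bound an exponential moment of the time at which an index is removed (Lemma 3). Each level costs $O(1)$ iterations, and the union bound over indices is paid only once.

The third step is similar in spirit to dependency-depth bounds for random greedy algorithms (Blelloch et al. 2012).

### 3.2 Smoothed Analysis

Now let $q$ and $\bar d$ be arbitrary, subject to (2). Let $\bar y$ solve (1) for $\bar d$, and suppose $\|\bar y-\bar d\|_\infty\le R$. For example, $R=1$ works if $\bar d\in[0,1]^n$ and $q\le0$. The algorithm is run on
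$$d=\bar d+\sigma\xi,\qquad \xi_1,\dots,\xi_n\ \text{i.i.d.}$$

**Theorem 2.** *With probability at least $1-\gamma$:*

*(a) $T\le C(R/\sigma+\Lambda)$ if $\xi_1$ is standard exponential, Laplace or logistic;*

*(b) $T\le C\big((R/\sigma)\sqrt\Lambda+\Lambda\big)$ if $\xi_1$ is standard normal.*

Thus noise of scale $R/\log n$ reduces every instance to $O(\log n)$ iterations. If we assume only an upper bound on the densities, the count is larger.

**Theorem 3.** *Let $d_1,\dots,d_n$ be independent with densities at most $\phi$, and suppose $\|\rho\|_\infty\le R'$ almost surely. Then*
$$E[T]\le C\big(\sqrt{n\phi R'\log n}+\log n\big).$$

For $\xi_1\sim U[0,1]$ this applies with $\phi=1/\sigma$ and $R'=R+\sigma$.

### 3.3 Lower Bounds

**Theorem 4.** *Let $P$ be the directed path: $P_{i,i+1}=1$ for $i<n$, and all other entries are $0$.*

*(a) If $q=0$ and the $d_i$ are i.i.d. with a density, then $E[T]\ge\ln n-1$.*

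*(b) Let $2\le R/\sigma\le\sqrt n$. For each noise distribution below there are $q$ and $\bar d$ with $\|\bar y-\bar d\|_\infty\le R$ such that:*

- *$E[T]=\Omega(R/\sigma+\log n)$ for exponential, Laplace or logistic noise;*
- *$E[T]=\Omega\big((R/\sigma)\sqrt{\log n}+\log n\big)$ for normal noise;*
- *$E[T]=\Omega\big(\sqrt{nR/\sigma}\big)$ for uniform noise.*

The proof counts the records of a perturbed monotone sequence, a quantity studied by Damerow et al. (2012).

### 3.4 Summary of Results

Table 1 collects the bounds. Since $T\le n$, Theorems 1 and 2 give bounds in expectation by taking $\gamma=1/n$.

**Table 1.** Largest expected value of $T$ over all instances. The last three rows assume $2\le R/\sigma\le\sqrt n$. Only the first row was previously known.

| Input | Upper bound | Lower bound |
|---|---|---|
| Worst case | $n$ | $\Omega(n)$ |
| i.i.d. log-concave | $O(\log n)$ | matching |
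| Exponential, Laplace or logistic noise | $O(R/\sigma+\log n)$ | matching |
| Normal noise | $O((R/\sigma)\sqrt{\log n}+\log n)$ | matching |
| Uniform noise | $O(\sqrt{(nR/\sigma)\log n})$ | $\Omega(\sqrt{nR/\sigma})$ |

## 4 Extensions

### 4.1 Other Starting Policies and Condat's Method

Howard's policy iteration starts from any set $\mathcal I$ and repeatedly replaces it by $\{i: d_i>(Py^{\mathcal I}+q)_i\}$. The method of Condat (2016) updates the pivot after every deletion. Its analogue for (1) is a *sweep*: visit the indices of the current set in some order, delete an index if its current residual is nonpositive, and update $y$ at once.

**Proposition 3.** *Starting from any valid set, $T$ sweeps reach $\mathcal I^*$. If $P$ has spectral radius less than $1$, then policy iteration reaches $\mathcal I^*$ from any starting set within $T+1$ updates.*

All upper bounds of Section 3 therefore hold for these methods, even if the starting set and the sweep order are chosen after seeing $d$.

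### 4.2 Box Constraints

Let $P$ have spectral radius less than $1$, and put $\Phi(y):=\max\{d,Py+q\}$. The double obstacle problem is
$$y=\min\{d^+,\Phi(y)\}.$$
It describes two-player stopping games and box-constrained complementarity problems.

The nested form of Howard's method (see Bokanowski et al. 2009) starts from $\mathcal J_0=\{1,\dots,n\}$. In round $t$ it fixes $y=d^+$ on $\mathcal J_t$ and runs Algorithm 1 on the other indices, obtaining $y^t$. It then sets
$$\mathcal J_{t+1}:=\{i\in\mathcal J_t:d^+_i<\Phi(y^t)_i\},$$
and stops if nothing was deleted. The standard worst-case bound is $O(n^2)$ linear solves.

**Theorem 5.** *Let $d=\bar d+\sigma\xi$ and $d^+=\bar d^+-\sigma\xi'$, where $\|\bar d^+-\bar d\|_\infty\le R$ and the $2n$ noise variables are i.i.d. with a distribution from Theorem 2. Let $B$ be the corresponding bound in that theorem. With probability at least $1-\gamma$, the nested method finds the exact solution after $O(B^2)$ linear solves.*

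## 5 Conclusion

The fast average behavior of Michelot's method does not depend on the simplex. It follows from monotonicity and from independence of the rewards, and it holds on every Markov chain. For the noise distributions of Theorem 2, a directed path is the hardest chain up to a constant factor.

Our constants are large and are not meant to predict iteration counts in practice. Finding the best constant in Theorem 1 remains open, as does closing the factor $\sqrt{\log n}$ for uniform noise.

## Appendix A: Mathematical Proofs

### A.1 Basic Properties

**Proof of Proposition 1.** Adding a large constant to $y^\circ$ gives a supersolution. Since $P\ge0$, the entrywise infimum $y$ of all supersolutions is a supersolution. The vector $\max\{d,Py+q\}$ is at most $y$ and is again a supersolution, so it equals $y$. Hence a solution exists.

Let $y$ be any solution, with residual $v$ and active set $\mathcal I$. Let $Q$ be the principal submatrix of $P$ outside $\mathcal I$. If $Q$ had spectral radius $1$, the Perron–Frobenius theorem would give a nonzero $\pi\ge0$, vanishing on $\mathcal I$, with $\pi^\top P\ge\pi^\top$. Since $P\mathbf 1\le\mathbf 1$, equality would hold. Then $0=\pi^\top v=-\pi^\top q$, whereas (2) gives $\pi^\top q<0$.

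So $Q$ has spectral radius less than $1$, and $(I-Q')^{-1}\ge0$ for every principal submatrix $Q'$ of $Q$. This gives a maximum principle:
$$S\supseteq\mathcal I,\quad x\ge0\text{ on }S,\quad x\ge Px\text{ off }S\quad\Longrightarrow\quad x\ge0. \tag{3}$$
Apply (3) with $S=\mathcal I$ and $x=w-y$, where $w$ is any supersolution. It shows that $y$ is the least supersolution, so the solution is unique. Finally, $y^*+\|d'-d\|_\infty\mathbf 1$ is a supersolution for $d'$, which gives the Lipschitz bound. ∎

**Proof of Proposition 2.** Applying (3) to $y^*-y^{\mathcal I}$ gives $y^{\mathcal I}\le y^*$. Hence $v_i^{\mathcal I}\ge v_i^*>0$ for $i\in\mathcal I^*$, and $\mathcal I'\supseteq\mathcal I^*$. The vector $x=y^{\mathcal I'}-y^{\mathcal I}$ vanishes on $\mathcal I'$ and satisfies $x-Px=-v^{\mathcal I}\ge0$ elsewhere. So $x\ge0$ by (3), and $\mathcal I'$ is valid. If no index can be deleted, then $y^{\mathcal I}$ solves (1) with active set $\mathcal I$. ∎

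### A.2 Three Lemmas

For $x\in\mathcal N$, let $T_x$ be the iteration that removes $x$, so that $x\in\mathcal I_{T_x}\setminus\mathcal I_{T_x+1}$. Then $T>t$ exactly when some $T_x\ge t$.

Keep the iterates constant after termination. The errors $e^t:=y^*-y^t$ and the slack $\rho$ vanish on $\mathcal I^*$, and we regard them as vectors on $\mathcal N$. They satisfy $e^t_x=(Qe^t)_x-v^t_x$. With Proposition 2, this gives for all $t\ge0$ and $x\in\mathcal N$:

- **(H1)** $0\le e^{t+1}\le e^t\le\rho$;
- **(H2)** $e^t_x=\rho_x$ if $t\le T_x$;
- **(H3)** $e^t_x\le(Qe^t)_x$ if $t\ne T_x$.

Lemmas 2 and 3 use no other property of the algorithm.

**Lemma 1.** *Let $d_1,\dots,d_n$ be independent with continuous distribution functions $F_i$. Let a set $\mathcal N$ and a vector $y$ be measurable functions of $d$, with $d_i\le y_i$ for $i\in\mathcal N$. Suppose that $(\mathcal N,y)$ is unchanged when the entries $d_i$, $i\in\mathcal N$, are replaced by any values $d_i'\le y_i$. Let $\mathcal F$ be the information consisting of $\mathcal N$ and the entries of $d$ outside $\mathcal N$.*

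*(a) $\mathcal F$ determines $y$. Given $\mathcal F$, the entries $d_i$, $i\in\mathcal N$, are independent, each with its original law conditioned on $d_i\le y_i$.*

*(b) $\Pr\big(i\in\mathcal N,\ F_i(y_i)-F_i(d_i)<\varepsilon\big)\le\varepsilon$ for every $i$ and $\varepsilon>0$.*

The pair $(\mathcal N,y^*)$ satisfies the hypothesis, since after such a replacement $y^*$ still solves (1) with the same residual. Part (b) is an isolation argument of the kind used by Beier and Vöcking (2006).

*Proof.* (a) Fix a set $S$ and the entries of $d$ outside $S$. Consider the choices of $d_S$ that give $\mathcal N=S$. The entrywise minimum of two such choices is an allowed replacement for both, so they give the same $y$. The set of choices is therefore empty or equal to the box $\{d_i\le y_i,\ i\in S\}$. Fubini's theorem gives the claim.

(b) Fix all entries except $d_i$. By the same argument, all values of $d_i$ with $i\in\mathcal N$ give the same $y_i$. The event then confines the uniform variable $F_i(d_i)$ to an interval of length $\varepsilon$. ∎

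For the next lemma $d$ is fixed. Let $X_0,X_1,\dots$ be the Markov chain on $\mathcal N$ with transition matrix $Q$, killed with the missing probability in each row. It is killed after finitely many steps almost surely. We write $\mathbf P_x$ and $\mathbf E_x$ for probability and expectation over this chain alone, started at $x$.

**Lemma 2.** *Let $0\le a<a'$. Call $z\in\mathcal N$ low if $\rho_z<a$, middle if $a\le\rho_z<a'$, and high otherwise. Let $x$ be a middle state. Let $D$ be the set of states visited before the chain is killed or reaches a low state, and let $G$ be the number of middle states in $D$. Then*
$$\rho_x-a\;\le\;(a'-a)\,\mathbf P_x(G>T_x)+\mathbf E_x\sum_{z\in D,\ z\text{ high}}(\rho_z-a)\,\mathbb 1[T_z+G\ge T_x]. \tag{4}$$

*Proof.* We run a clock backwards through the iterations. Let $\theta_s$ be the largest integer at most $T_x$ that differs from $T_z$ for every middle state $z$ among $X_0,\dots,X_s$. The clock is nonincreasing and is at least $-1$. Until the chain is killed or reaches a low state, we also have $\theta_s\ge T_x-G$.

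Put $e^{-1}:=\rho$, and give all vectors the value $0$ after killing. Let $\zeta$ be the first $s$ at which one of the following holds:

- the chain is killed or $X_s$ is low;
- $\theta_s=-1$;
- $X_s$ is high and $T_{X_s}\ge\theta_s$.

For $s<\zeta$ we have $\theta_s\ge0$ and $T_{X_s}\ne\theta_s$. By (H3) and then (H1),
$$e^{\theta_s}_{X_s}\le\mathbf E_x\big[e^{\theta_s}_{X_{s+1}}\mid X_0,\dots,X_s\big]\le\mathbf E_x\big[e^{\theta_{s+1}}_{X_{s+1}}\mid X_0,\dots,X_s\big].$$
So $e^{\theta_s}_{X_s}$, stopped at $\zeta$, is a bounded submartingale. It starts at $\rho_x$ by (H2). Optional stopping and (H1) give
$$\rho_x-a\le\mathbf E_x[\rho_{X_\zeta}-a].$$

If the chain is killed or $X_\zeta$ is low, then $\rho_{X_\zeta}-a\le0$. If $X_\zeta$ is middle, then $\theta_\zeta=-1$, so $G>T_x$. If $X_\zeta$ is high, then $X_\zeta\in D$ and $T_{X_\zeta}\ge\theta_\zeta\ge T_x-G$. These three cases give (4). ∎

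A *scale* is an unbounded sequence $0<a_0<a_1<\cdots$ such that
$$a_{k+2}-a_{k+1}\le3(a_{k+1}-a_k)\quad\text{for all }k .$$
A state $z$ has *level* $\kappa_z=j$ if $a_j\le\rho_z<a_{j+1}$, and level $-1$ if $\rho_z<a_0$. A law $\mu$ on levels is *$k$-regular* if
$$\mu(j)\le6\,\mu(j-1)\quad\text{for all }j\ge k-1 .$$
Put $\lambda:=1+1/516$.

**Lemma 3.** *Fix $\mathcal N$, $Q$ and a scale. Suppose the levels are independent with $2$-regular laws. Then, for every $x\in\mathcal N$ and all integers $K,t\ge0$,*
$$\Pr\big(T_x\ge t,\ \rho_x\ge a_2,\ \|\rho\|_\infty<a_K\big)\le1200^K\lambda^{-t}.$$

*Proof.* Let $x$ have level $k\ge2$. Apply Lemma 2 with $a=a_{k-1}$ and $a'=a_{k+2}$, so that the middle levels are $k-1$, $k$ and $k+1$. With $\delta:=a_k-a_{k-1}$, the definition of a scale gives
$$\rho_x-a\ge\delta,\qquad a'-a\le13\delta,\qquad \rho_z-a\le5\cdot3^{\kappa_z-k}\delta\quad\text{for high }z.$$
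Divide (4) by $\delta$ and multiply by $\lambda^{T_x}$. Using the events in (4) to bound $T_x$, we get
$$\lambda^{T_x}\le13\,\mathbf E_x\Big[\lambda^G\Big(1+\sum_{z\in D,\ \kappa_z\ge k+2}3^{\kappa_z-k}\lambda^{T_z}\Big)\Big].$$

For states $x$ of level $k=K-1,K-2,\dots,2$, in this order, define
$$W_x:=13\,\mathbf E_x\Big[\lambda^G\Big(1+\sum_{z\in D,\ k+2\le\kappa_z<K}3^{\kappa_z-k}W_z\Big)\Big]. \tag{5}$$
Each $W_x$ is a function of the levels alone. By induction, $\lambda^{T_x}\le W_x$ whenever $\|\rho\|_\infty<a_K$. After conditioning on $\kappa_x$, the lemma follows from Markov's inequality and the next claim.

**Claim.** *Let $2\le k<K$. Under any product law on the levels in which $\kappa_x=k$ surely and all other marginals are $k$-regular,*
$$E[W_x]\le\omega_k:=60\cdot1200^{K-1-k}.$$

We use downward induction on $k$. The chain does not depend on the levels, so we may fix its whole trajectory in (5) and average over the levels first. Let $z_1,\dots,z_r$ be the distinct states of the trajectory other than $x$, in order of first visit.

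Put $\alpha_i:=\Pr(\kappa_{z_i}\le k-2)$ and $\alpha_{r+1}:=1$. Regularity gives
$$\Pr(\kappa_{z_i}=j)\le6^{j-k+2}\alpha_i\qquad(j\ge k-1). \tag{6}$$
In particular, $z_i$ is middle with probability at most $258\alpha_i$. Let $\psi$ equal $0$ on low levels, $\lambda$ on middle levels and $1$ on high levels. Then
$$E[\psi(\kappa_{z_i})]\le1-\alpha_i+258(\lambda-1)\alpha_i=1-\alpha_i/2. \tag{7}$$

For $0\le m\le r$, define
$$Z_m:=\mathbb 1[\kappa_{z_{m+1}}\le k-2]\prod_{i\le m}\psi(\kappa_{z_i}),$$
omitting the indicator when $m=r$. Then $\lambda^G\,\mathbb 1[D=\{x,z_1,\dots,z_m\}]=\lambda Z_m$. So the expression inside $\mathbf E_x$ in (5) equals
$$\lambda\sum_{m=0}^rZ_m\Big(1+\sum_{c=1}^m\sum_{j=k+2}^{K-1}3^{j-k}\,\mathbb 1[\kappa_{z_c}=j]\,W_{z_c}\Big). \tag{8}$$

Fix $m$, $c$ and $j$. The weight $Z_m\mathbb 1[\kappa_{z_c}=j]$ is a product of functions of single levels. If its mean is positive, reweighting by it gives a new product law in which $\kappa_{z_c}=j$. All other marginals of the new law are $j$-regular:

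- those of $x$ and $z_{m+1}$ are supported on levels at most $k\le j-2$;
- those of $z_i$, for $i\le m$ and $i\ne c$, are multiplied by $\psi$, which is nonincreasing on levels at least $k-1$;
- the remaining marginals are unchanged.

The induction hypothesis therefore applies to $W_{z_c}$ under the new law. With (6) and (7), it gives
$$E\big[Z_m\mathbb 1[\kappa_{z_c}=j]W_{z_c}\big]\le\omega_j\,6^{j-k+2}\,\alpha_c\,\alpha_{m+1}\prod_{i\le m,\ i\ne c}(1-\alpha_i/2).$$

For every $c\ge0$, telescoping shows that
$$\sum_{m=c}^r\alpha_{m+1}\prod_{c<i\le m}(1-\alpha_i/2)\le2 .$$
Use this once to bound $\sum_mE[Z_m]$, and twice to bound the sum over $m$ and $c$ in (8). We obtain
$$E[W_x]\le13\lambda\Big(2+144\sum_{j=k+2}^{K-1}18^{j-k}\omega_j\Big)\le26\lambda+1872\lambda\,\omega_k\sum_{h\ge2}\Big(\frac{18}{1200}\Big)^h.$$
The first term is at most $30\le\omega_k/2$, and the second is at most $0.43\,\omega_k$. For $k\ge K-2$ the sum over $j$ is empty, which starts the induction. ∎

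We combine Lemmas 1 and 3 as follows. Suppose the $d_i$ are independent with densities at most $\phi$. Suppose also that, on an event $\mathcal E$ determined by $\mathcal F$, the conditional laws of the levels are $2$-regular. Then, for every index $x$,
$$\Pr\big(x\in\mathcal I_t\setminus\mathcal I^*,\ \|\rho\|_\infty<a_K,\ \mathcal E\big)\le\phi a_2+1200^K\lambda^{-t}. \tag{9}$$

### A.3 Upper Bounds

**Proof of Theorem 1.** Under the hypotheses, $c\mathbf 1$ is a supersolution whenever $c$ is at least the median of $d_1$ and at least $\max_id_i$. For such $c$ we have $y^*\le c\mathbf 1$.

(a) Rescale so that $u-l=1$. Since $y^*\le u\mathbf 1$, each slack $\rho_z$ is conditionally uniform on $[0,y_z^*-l]\subseteq[0,1]$. Take $a_k=2^{k-K+1}$. The conditional densities are nonincreasing, so each level has at most twice the mass of the previous one. Also $a_K=2>\|\rho\|_\infty$. By (9),
$$\Pr(x\in\mathcal I_t\setminus\mathcal I^*)\le2^{3-K}+1200^K\lambda^{-t}.$$
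For $K=\lfloor t\ln\lambda/\ln2400\rfloor$ this is at most $9\cdot2^{-K}$. Summing over $x$ proves (a).

(b) We use a standard fact (Bobkov 1996). If $f$ is a log-concave density with distribution function $F$, then $h=f\circ F^{-1}$ is concave on $(0,1)$, because its derivative is $(\ln f)'\circ F^{-1}$. Since $h\ge0$, it follows that
$$h(p)\ge\min\{p,1-p\}\sup f,\qquad h(2p)\ge\tfrac23h(p)\quad(p\le\tfrac14). \tag{10}$$

Let $f$ and $F$ belong to $d_1$. Put $\phi=\sup f$, $\varepsilon=\gamma/(4n)$ and $c=F^{-1}(1-\varepsilon)$. The event $\mathcal E=\{y^*\le c\mathbf 1\}$ is determined by $\mathcal F$ and has probability at least $1-n\varepsilon$. The law of $c-d_1$ given $d_1\le c$ is log-concave. Denote its corresponding functions by $f_0$, $F_0$ and $h_0$.

*The scale.* Let $k_0=\lceil\log_2(2/\varepsilon^2)\rceil$, and set
$$a_k=F_0^{-1}(2^{k-k_0-1})\qquad(0\le k\le k_0).$$
Beyond $k_0$, continue in equal steps $\delta:=a_{k_0}-a_{k_0-1}$. Differences of quantiles are integrals of $1/h_0$, and (10) gives $2/h_0(2p)\le3/h_0(p)$ for $p\le\frac14$. So this is a scale.

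*Regularity.* For $s\ge0$, put
$$\nu_s(j):=\int_{a_j}^{a_{j+1}}f(c-s-r)\,dr .$$
On $\mathcal E$, the conditional probability that $\kappa_z=j$ is proportional to $\nu_s(j)$ with $s=c-y^*_z$.

For $1\le j\le k_0$, the construction gives $\nu_0(j-1)>0$ and $\nu_0(j)\le2\nu_0(j-1)$. Log-concavity gives $f(w-s)f(w')\le f(w)f(w'-s)$ for $w\le w'$. Integrating this inequality,
$$\nu_s(j)\,\nu_0(j-1)\le\nu_0(j)\,\nu_s(j-1).$$
Hence $\nu_s(j)\le2\nu_s(j-1)$ for all $s\ge0$ and $1\le j\le k_0$. The case $j>k_0$ reduces to $j=k_0$ on adding $(j-k_0)\delta$ to $s$.

*The two ends of the scale.* By (10), $f\ge\varepsilon\phi$ on $[c-a_2,c]$. Therefore
$$\varepsilon\phi a_2\le F_0(a_2)=2^{1-k_0}\le\varepsilon^2,$$
and $\phi a_2\le\varepsilon$. Next, $\delta\ge1/(4\sup f_0)$, and (10) gives
$$F_0^{-1}(1-\varepsilon)-a_{k_0}=\int_{1/2}^{1-\varepsilon}\frac{dp}{h_0(p)}<\frac{\ln(1/\varepsilon)}{\sup f_0}\le4\delta\ln(1/\varepsilon).$$
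So $K=k_0+\lceil4\ln(1/\varepsilon)\rceil$ satisfies $\Pr(c-d_i\ge a_K)\le\varepsilon$.

On $\mathcal E$ we have $\rho_i\le c-d_i$. Summing (9) over $x$ now gives
$$\Pr(T>t)\le3n\varepsilon+n\,1200^K\lambda^{-t}.$$
Since $K=O(\Lambda)$, this is at most $\gamma$ for some $t=O(\Lambda)$. ∎

**Proof of Theorem 2.** Rescale so that $\sigma=1$, and put $\varepsilon=\gamma/(6n)$. Suppose first that the noise has a density $f\le1$ such that, for some $L\ge1$ and $m>0$,
$$f(w)\le e^{Ls}f(w+s)\quad(w\in\mathbb R,\ s\ge0),\qquad \Pr(|\xi_1|>m)\le\varepsilon. \tag{11}$$
Let $k_0=\lceil\log_2(4/\varepsilon)\rceil$, and use the scale
$$a_k=2^{k-k_0}/L\quad(k\le k_0),\qquad a_k=(k-k_0+1)/L\quad(k\ge k_0).$$

By Lemma 1 and (11), the conditional density $g$ of a slack satisfies $g(r)\le e^{L(r-r')}g(r')$ for $0\le r'\le r$. Map level $j$ onto level $j-1$ by $r\mapsto r/2$ if $j\le k_0$, and by $r\mapsto r-1/L$ otherwise. Each point moves by at most $1/L$. So level $j$ has at most $2e<6$ times the mass of level $j-1$.

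If $\|\xi\|_\infty\le m$, Proposition 1 gives $\|\rho\|_\infty\le R+2m$. Take $K=k_0+\lceil L(R+2m)\rceil$, so that $a_K>R+2m$. Since $a_2\le\varepsilon$, inequality (9) gives
$$\Pr(T>t)\le2n\varepsilon+n\,1200^K\lambda^{-t}\le\gamma/2$$
for some $t=O(LR+Lm+\Lambda)$.

The three distributions in (a) satisfy (11) with $L=1$ and $m=\ln(2/\varepsilon)$.

For (b), take $L=m=\sqrt{2\ln(2/\varepsilon)}$. We modify the tail of the normal density $\varphi$, following an idea of Dadush and Huiberts (2020). For $w>m$, replace $\varphi(w)$ by the larger value $\varphi(m)e^{-m(w-m)}$. The new function has total mass in $[1,1+\varepsilon/2]$, and after normalization it satisfies (11). The probability of any event under normal noise is at most $(1+\varepsilon/2)^n\le2$ times its probability under the modified noise. ∎

**Proof of Theorem 3.** Let $K=\lceil\sqrt{n\phi R'/\log n}\,\rceil$ and $\delta=R'/K$. We may assume $K\le n$, since otherwise $T\le n$ suffices. Put $g=\lceil\log_2(n^2(2+nK))\rceil=O(\log n)$.

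For $z\in\mathcal N$, let $M_z(r)=F_z(y_z^*)-F_z(y_z^*-r)$. This function is $\phi$-Lipschitz and is proportional to the conditional distribution function of $\rho_z$. Call $z$ *exceptional* if $M_z(\rho_z)<4\phi\delta$. By Lemma 1(b), the number $Y$ of exceptional states satisfies $E[Y]\le4n\phi\delta$.

Let $k\delta\le\rho_x<(k+1)\delta$ with $k\ge1$. Use Lemma 2 with $a=(k-1)\delta$ and $a'=(k+1)\delta$. Let $G'$ count the middle states in $D\setminus\{x\}$ that are not exceptional.

Condition on $\mathcal F$ and $\rho_x$, and consider a state $z\ne x$. If $M_z(a')<4\phi\delta$, then $z$ is exceptional whenever it is middle. Otherwise
$$M_z(a)\ge2\phi\delta\ge M_z(a')-M_z(a).$$
In both cases, $z$ is at least as likely to be low as to be middle and not exceptional. By independence, for each fixed trajectory the event $G'\ge g$ has probability at most $2^{-g}$. Markov's inequality and a union bound now show that, with probability at least $1-1/n$,
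$$\mathbf P_x(G'\ge g)<\frac1{2+nK}\quad\text{for every }x\text{ with }\rho_x\ge\delta. \tag{12}$$

Assume (12). Let $t_k$ be the first $t$ such that $\mathcal I_t$ contains no state with slack at least $k\delta$. Then $t_{K+1}=0$. For $x$ as above, every high state has $T_z<t_{k+1}$, so (4) gives
$$\delta\le(2\delta+nR')\,\mathbf P_x(G>T_x-t_{k+1}).$$
Let $Y_k$ count the exceptional states with slack in $[(k-1)\delta,(k+1)\delta)$. Since $G\le Y_k+1+G'$, comparison with (12) gives $T_x-t_{k+1}<Y_k+g$. Hence $t_k\le t_{k+1}+Y_k+g$, and $t_1\le2Y+Kg$.

The inactive states left at time $t_1$ have slack less than $\delta$, so they are all exceptional. Each further iteration removes at least one of them. Thus $T\le3Y+Kg$ under (12), and
$$E[T]\le12n\phi R'/K+Kg+1 .$$
The choice of $K$ gives the result. ∎

### A.4 Lower Bounds

**Proof of Theorem 4.** Let $q_i=0$ for $i<n$. The algorithm then compares $d_i$ with the reward of the next remaining index, or with $q_n$ if there is none.

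Fix $m\le n+1$, and call $i<m$ a *record* if $d_i>d_j$ for all $i<j<m$. If $i<i'$ are records, then $i$ passes its test as long as $i'$ remains. So inactive records are removed in different iterations, and $T$ is at least their number.

(a) Let $m$ be the position of the largest entry of $d$. All records are then inactive. Given $m$, their expected number is the harmonic number $H_{m-1}$. Therefore
$$E[T]\ge\frac1n\sum_{m=1}^nH_{m-1}=H_n-1\ge\ln n-1 .$$

(b) Rescale so that $\sigma=1$, and assume $n$ is large. Part (a), with $\bar d=0$ and $q=0$, supplies the terms $\log n$.

For the other terms, take $m=n+1$ and $q_n=R$. Suppose integers $s,K$ and reals $x\ge0$, $h>0$ satisfy
$$\Pr(\xi_1>x)=\frac1s,\qquad\Pr(\xi_1>x+ih)\le\frac{e^{-i}}s\quad(i\ge1),\qquad Ks\le n,\qquad x+Kh\le R .$$
Form $K$ consecutive blocks of $s$ indices, numbered from the end of the path. Set $\bar d=(j-1)h$ on block $j$, and $\bar d=0$ on any leftover indices. Then $\bar y=R\mathbf 1$ and $\|\bar y-\bar d\|_\infty\le R$.

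The largest noise in block $j$ lies in $(x,x+h]$ with probability at least $1-2/e$. Independently, with probability at least $1-1/(e-1)$, the largest noise in block $j-i$ is at most $x+ih$ for all $1\le i<j$. When both events occur, block $j$ contains a record with reward at most $R$, and this record is inactive. Hence $E[T]\ge K/10$.

It remains to choose the parameters.

- For exponential, Laplace or logistic noise, take $s=2$, $x$ the median, $h=2$ and $K=\lfloor R/4\rfloor$.
- For normal noise, take $s=\lceil n^{1/4}\rceil$, so that $x=\Theta(\sqrt{\log n})$. The hazard rate beyond $x$ is at least $x$, so $h=1/x$ is allowed. If $R\ge2x$, take $K=\lfloor xR/2\rfloor$. If $R<2x$, then $R\sqrt{\log n}=O(\log n)$ and part (a) suffices.
- For uniform noise, take $s=\lceil\sqrt{n/R}\,\rceil$, $x=1-1/s$, $h=1/s$ and $K=\lfloor\sqrt{nR}/2\rfloor$. ∎

### A.5 Extensions

**Proof of Proposition 3.** Let $\mathcal I\subseteq\mathcal I'$ be valid sets. Applying (3) with $S=\mathcal I'$ gives $y^{\mathcal I}\ge y^{\mathcal I'}$, so $v^{\mathcal I}\le v^{\mathcal I'}$ on $\mathcal I$. Thus an iteration of Algorithm 1 preserves inclusion between valid sets.

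During a sweep the set stays valid and $y$ increases, by Proposition 2. So a sweep deletes every index that an iteration of Algorithm 1 would delete. By induction, the set after $t$ sweeps lies between $\mathcal I^*$ and $\mathcal I_t$.

For policy iteration, let $\mathcal I$ be the starting set and $\mathcal I'$ its update. Let $\Phi(y)=\max\{d,Py+q\}$. Both $\Phi$ and the affine map defining $y^{\mathcal I'}$ are monotone contractions in a weighted maximum norm, and they agree at $y^{\mathcal I}$. Since $y^{\mathcal I}\le\Phi(y^{\mathcal I})$, iterating the two maps gives
$$y^{\mathcal I}\le y^*,\qquad y^{\mathcal I'}\ge\Phi(y^{\mathcal I})\ge d .$$
The first inequality implies $\mathcal I'\supseteq\mathcal I^*$, so $\mathcal I'$ is valid. On valid sets, policy iteration coincides with Algorithm 1. ∎

**Proof of Theorem 5.** Let $y^*$ now denote the solution of the double obstacle problem. The maps defining $y^*$ and $y^t$ are monotone contractions in a weighted maximum norm. Comparing them gives
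$$\min\{d,d^+\}\le y^*\le y^{t+1}\le y^t\le d^+ .$$
Hence $\mathcal J^*:=\{i:d_i^+<\Phi(y^*)_i\}$ is contained in every $\mathcal J_t$. When $\mathcal J_{t+1}=\mathcal J_t$, the vector $y^t$ solves the problem and $\mathcal J_t=\mathcal J^*$.

The proof of Theorem 2 used only (H1)–(H3), the hypothesis of Lemma 1, and a bound on the slacks. All slacks below are at most
$$\|d^+-d\|_\infty\le R+\sigma\|\xi\|_\infty+\sigma\|\xi'\|_\infty .$$
We check the other two requirements for each loop.

*Outer loop.* Condition on $d$. Let $\mathcal N$ be the complement of $\mathcal J^*$, let $T_x$ be the round that removes $x$, and put $\rho=d^+-y^*$ and $e^t=y^t-y^*$. These vectors vanish on $\mathcal J^*$, and (H1) and (H2) are immediate. For $x\in\mathcal N$ and $t\ne T_x$,
$$e^t_x\le\Phi(y^t)_x-\Phi(y^*)_x\le(Pe^t)_x ,$$
which is (H3). Replacing $d_i^+$, $i\in\mathcal N$, by any values at least $y_i^*$ changes neither $y^*$ nor $\mathcal N$. So Lemma 1 applies to $-d^+$ and $-y^*$.

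*Inner loop.* Condition on $d^+$ and fix a round $t\le n$, keeping the iterates constant after termination. Let $\mathcal N$ be the inactive set of the inner problem in that round. Properties (H1)–(H3) hold because the inner loop is Algorithm 1. For $i\in\mathcal N$ and $s\le t$,
$$d_i\le y_i^t=(Py^t+q)_i\le(Py^s+q)_i .$$
So replacing $d_i$, $i\in\mathcal N$, by any values at most $y_i^t$ leaves $\Phi(y^s)$ unchanged for every $s\le t$. By induction on $s$, it leaves $\mathcal J_s$ and $y^s$ unchanged, and hence also $\mathcal N$. Thus Lemma 1 applies to $(\mathcal N,y^t)$.

Apply the proof of Theorem 2 to the outer loop and to each of these $n+1$ inner loops, with failure probability $\gamma/(n+2)$ each. This changes $\Lambda$ by at most a constant factor. With probability at least $1-\gamma$, there are $O(B)$ rounds, each with $O(B)$ linear solves. ∎
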